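# Worst-Case Exponents of Regularized Classification Algorithms: Hinge, Logistic and Least Square Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to logarithmic factors, the worst-case misclassification rates of Tikhonov regularization (without offset) in reproducing kernel Hilbert spaces for the three classical loss functions. The worst case is over bounded kernels and distributions such that the label noise is at most 1/4, the regularization errors of all three losses are $O(\lambda^\beta)$, and the effective dimension is $O(\lambda^{-p})$, where $0<\beta,p\le1$ and $\beta+p>1$. The exponent of the rate is $\beta(2-p)/(1+\beta)$ for the hinge loss, $2\beta/(1+\beta+p)$ for the logistic loss, and $\beta$ for the least square loss. These numbers are strictly increasing, and only the last is minimax optimal. The lower bounds for the hinge and logistic losses hold even if the regularization parameter is chosen in hindsight. The three upper bounds improve on the standard exponent $\beta/(\beta+p)$, except for the hinge loss with $p=1$, where that exponent turns out to be sharp. For $p=1$, online gradient descent attains the same upper bounds on average over its iterates.

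**Index Terms**—Classification algorithm, support vector machine, kernel logistic regression, regularization, online learning, lower bounds.

## I. INTRODUCTION

This paper asks whether the choice of a convex loss changes the rate at which a regularized kernel classifier learns. We show that it does, and we compute the worst-case effect for the three losses in most common use.

Let $X$ be a compact metric space and $\rho$ a probability distribution on $X\times\{1,-1\}$ with marginal $\rho_X$. Write $f_\rho(x)=\mathbb E(y|x)$ for the regression function and $f_c=\operatorname{sgn}(f_\rho)$ for the Bayes rule. A function $f:X\to\mathbb R$ is judged by its *excess misclassification error*
$$\Delta(f)=\operatorname{Prob}\{\operatorname{sgn}f(x)\ne y\}-\operatorname{Prob}\{f_c(x)\ne y\}=\int_{\operatorname{sgn}f\ne f_c}|f_\rho|\,d\rho_X .$$

Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$. Put $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)$. Given independent examples $\mathbf z=\{(x_t,y_t)\}_{t=1}^T$ from $\rho$, a loss $\phi$ and $\lambda>0$, the regularization scheme returns
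$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1T\sum_{t=1}^T\phi(y_tf(x_t))+\frac\lambda2\|f\|_K^2\Big\}.\tag{1}$$
We consider
$$\phi_{\rm h}(u)=(1-u)_+,\qquad \phi_{\rm l}(u)=\log(1+e^{-u}),\qquad \phi_{\rm s}(u)=\tfrac12(1-u)^2 .$$
They give the support vector machine (SVM), kernel logistic regression and regularized least squares.

Rates for (1) are customarily expressed through three notions.

*Definition 1:* Let $\mathcal E(f)=\int\phi(yf(x))\,d\rho$, and let $\mathcal E^*$ be its infimum over measurable functions. The *regularization error* is
$$\mathcal D_\phi(\lambda)=\min_{f\in\mathcal H_K}\Big\{\mathcal E(f)-\mathcal E^*+\frac\lambda2\|f\|_K^2\Big\},$$
and $f_\lambda$ denotes the minimizer.

*Definition 2:* The *effective dimension* is $\mathcal N(\lambda)=\sum_i\mu_i/(\mu_i+\lambda)$, where the $\mu_i$ are the eigenvalues of the integral operator of $K$ on $L^2_{\rho_X}$.

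*Definition 3:* The *Tsybakov noise condition* [19] with exponent $\tau\in[0,1]$ requires that
$$\rho_X(S)\le c_\tau\Big(\int_S|f_\rho|\,d\rho_X\Big)^\tau\quad\text{for all measurable }S.\tag{2}$$
If $|f_\rho|\ge1/2$, then (2) holds with $\tau=1$ and $c_\tau=2$.

Ying and Zhou [20] studied the online counterpart of (1) for general convex losses. They obtained a different capacity independent rate for each loss they treated. Since these are upper bounds under assumptions that depend on the loss, they leave open whether the losses really differ. Their route to $\Delta$ is the usual one: bound $\mathcal E(f)-\mathcal E^*$, then apply a comparison theorem [3], [22].

Suppose that $\mathcal D_\phi(\lambda)=O(\lambda^\beta)$, $\mathcal N(\lambda)=O(\lambda^{-p})$, $\beta+p>1$ and $\tau=1$. The best rate we know of from this route is
$$T^{-\beta/(\beta+p)}.\tag{3}$$
See [5], [17] and [15, Ch. 7] for the SVM, [16] for least squares, and [11] for online algorithms with smooth losses and $p=1$. The rate (3) is optimal for regression [16], and it does not distinguish among the losses. Other comparisons, based on estimation bounds [13] or on agnostic margin guarantees [4], favor the hinge loss. Experiments often find the least square loss at least as good as its competitors [8].

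It is known that comparison theorems can be wasteful. Pointwise concentration gives fast rates for plug-in rules [1]. It gives exponential rates for kernel methods when the target is approximated uniformly [6], [9], [10], [12]. A bound on $\mathcal D_\phi$ provides approximation only on average, so these results do not apply under our assumptions.

We combine pointwise control of the noise with average control of the approximation. For the least square loss nothing else remains to be estimated. For the other two losses, fitting the noise creates a small bias. This bias is harmless where it arises, but the kernel can carry it to a rare part of the input space and reverse the sign there. We bound this effect from above and from below.

## II. MAIN RESULTS

Throughout, $\ell=\log T$, and $P_T$ denotes the average over the sample. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for a two-sided bound. The positive constants $C,c$ may depend on $\tau$, $c_\tau$, an upper bound for $\kappa$, and the parameters $\beta,p,M$ below. The sample size $T$ is always assumed to exceed a constant of the same kind.

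### A. The three exponents

To compare the losses we use a single class, which imposes the same approximation condition on each.

*Definition 4:* Let $0<\beta,p\le1$, and let $M$ be at least a sufficiently large absolute constant. The class $\mathcal P=\mathcal P(\beta,p,M)$ consists of all triples $(X,K,\rho)$ with $\kappa^2\le M$, $|f_\rho|\ge1/2$ almost everywhere, and
$$\mathcal N(\lambda)\le M\lambda^{-p},\qquad \mathcal D_\phi(\lambda)\le M\lambda^\beta$$
for all $\lambda>0$ and all $\phi\in\{\phi_{\rm h},\phi_{\rm l},\phi_{\rm s}\}$.

Since $\mathcal N(\lambda)\le\kappa^2/\lambda$, the case $p=1$ is capacity independent. Our assumption $\beta+p>1$ includes this case, and also the case $\beta=1$, in which the targets lie in $\mathcal H_K$. Set
$$\theta_{\rm h}=\frac{\beta(2-p)}{1+\beta},\qquad \theta_{\rm l}=\frac{2\beta}{1+\beta+p},\qquad \theta_{\rm s}=\beta .$$
For $\beta+p>1$, direct calculation gives
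$$1-p<\frac\beta{\beta+p}\le\theta_{\rm h}<\theta_{\rm l}<\theta_{\rm s},\tag{4}$$
with equality only for $p=1$.

**Theorem 1:** Let $\beta+p>1$. Let $\phi$ be one of the three losses and $\theta$ its exponent. Then
$$\ell^{-3}\,T^{-\theta}\lesssim\inf_{\lambda>0}\,\sup_{\mathcal P}\,\mathbb E\,\Delta(f_{\mathbf z,\lambda})\lesssim\ell^4\,T^{-\theta}.$$
Moreover, every learning algorithm has worst-case expected excess error at least $T^{-\beta}/16$ on $\mathcal P$.

TABLE I. EXPONENTS OF THE LEARNING RATE

| $(\beta,p)$ | bound (3) | hinge | logistic | least square (minimax) |
|---|---|---|---|---|
| $(1,1)$ | 1/2 | 1/2 | 2/3 | 1 |
| $(1,1/2)$ | 2/3 | 3/4 | 4/5 | 1 |
| $(1/2,1)$ | 1/3 | 1/3 | 2/5 | 1/2 |

Our second result shows that no rule for selecting $\lambda$, including cross-validation, can close these gaps.

**Theorem 2:** Let $\beta+p>1$. Let $\phi$ be the hinge or the logistic loss and $\theta$ its exponent. For each $T$ there is a member of $\mathcal P$, with finite $X$, such that with probability tending to one as $T\to\infty$,
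$$\inf_{\lambda>0}\Delta(f_{\mathbf z,\lambda})\ge\frac{T^{-\theta}}{16\,\ell^3}.$$

For $\beta<1$ the example need not depend on $T$.

**Corollary 1:** Let $\beta+p>1$ and $\beta<1$. There is one member of $\mathcal P$ with the following property. For each of the hinge and logistic losses, along some sequence $T\to\infty$, we have $\inf_\lambda\Delta(f_{\mathbf z,\lambda})\ge T^{-\theta}/(16\ell^4)$ with probability tending to one.

### B. Error bounds

The upper bounds follow from two inequalities. Each involves only the regularization error of the loss being used.

**Theorem 3:** Let $\phi=\phi_{\rm h}$, $|f_\rho|\ge1/2$ and $\ell^3/T\le\lambda\le1$. Then
$$\mathbb E\,\Delta(f_{\mathbf z,\lambda})\lesssim\mathcal D_\phi(\lambda)+\lambda+\frac{\ell^4\,\mathcal N(1/T)}{\lambda T^2}.$$

Put $\chi=1$ for the logistic loss and $\chi=0$ for the least square loss. Let $\Gamma(s)=\int_{|f_\rho|\le s}|f_\rho|\,d\rho_X$.

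**Theorem 4:** Let $\phi\in\{\phi_{\rm l},\phi_{\rm s}\}$, assume (2), and let $\ell^3/T\le\lambda\le1$. Then
$$\mathbb E\,\Delta(f_{\mathbf z,\lambda})\lesssim\Big(\mathcal D_\phi(\lambda)+\lambda+\chi\frac{\ell\,\mathcal N(\lambda)}{\lambda T^2}\Big)^{\frac1{2-\tau}}+\Gamma\Big(C\sqrt{\frac{\ell}{\lambda T}}\Big).$$

The last term vanishes if $|f_\rho|\ge1/2$. The bound (3) comes from a sample error $\mathcal N(\lambda)/T$. Up to logarithms, Theorems 3 and 4 replace it by $\mathcal N(1/T)/(\lambda T^2)$ for the hinge loss, by $\mathcal N(\lambda)/(\lambda T^2)$ for the logistic loss, and by zero for the least square loss.

### C. A byproduct for online learning and rate comparison

Our method also applies to the online algorithm of [20], taken with constant step size and no regularization:
$$f_1=0,\qquad f_{t+1}=f_t-\eta\,\phi'_-(y_tf_t(x_t))\,y_tK_{x_t}.\tag{5}$$

**Theorem 5:** Let $\phi\in\{\phi_{\rm l},\phi_{\rm s}\}$, assume (2), and let $1/T\le\eta\le\ell^{-3}$. With $\lambda=1/(\eta T)$,
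$$\frac1T\sum_{t=1}^T\mathbb E\,\Delta(f_t)\lesssim\big(\mathcal D_\phi(\lambda)+\lambda+\chi\,\ell^2\eta^2\big)^{\frac1{2-\tau}}+\Gamma\big(C\sqrt{\eta\ell}\big).$$

For the hinge loss, the standard regret bound and the comparison theorem of [22] bound the same average by $\mathcal D_\phi(\lambda)+\eta\kappa^2/2$. So for $p=1$, a uniformly chosen iterate of (5) attains each of the three exponents. For weaker noise conditions we obtain the following upper bounds.

**Corollary 2:** Let $\phi\in\{\phi_{\rm l},\phi_{\rm s}\}$. Assume (2) with $0<\tau<1$, and $\mathcal D_\phi(\lambda)\le M\lambda^\beta$. For suitable $\lambda$ or $\eta$, both (1) and a uniformly chosen iterate of (5) have expected excess error $O(\ell^CT^{-\theta})$, where
$$\theta=\frac{\beta}{2-\tau+2\beta(1-\tau)}$$
for the least square loss, and for the logistic loss if $\tau\le2/3$. For the logistic loss with $\tau>2/3$, the bound holds with $\theta=2\beta/((2+\beta)(2-\tau))$.

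Both exponents exceed $\beta/((1+\beta)(2-\tau))$, which is what the comparison theorem gives from the capacity independent risk bound $T^{-\beta/(1+\beta)}$.

## III. PRELIMINARY ESTIMATES

We use two published results. The first is [14, Theorem 1], with its square root terms absorbed by the inequality $2\sqrt{ab}\le a+b$.

**Proposition A:** Let $\omega:X\times\mathbb R\to[0,\infty)$ be measurable, with $\partial_u\omega(x,u)$ being $H$-Lipschitz in $u$. Let $\mathcal F$ be a class of functions with $\omega(x,f(x))\le b$, whose Rademacher average on any $T$ points is at most $r$. With probability at least $1-\varepsilon$, every $f\in\mathcal F$ satisfies
$$\int\omega(x,f(x))\,d\rho_X\le2P_T\,\omega(x,f(x))+C\Big(Hr^2\ell^3+\frac{b\log(1/\varepsilon)}T\Big).$$

**Proposition B** ([21, Theorem 4]): On any $T$ points, the ball of radius $R$ in $\mathcal H_K$ has an $\varepsilon$-net in the maximum norm whose cardinality has binary logarithm at most
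$$36(\kappa R/\varepsilon)^2\log_2\big(2\lceil4\kappa R/\varepsilon+2\rceil T+1\big).$$

**Lemma 1:** Let $\omega$ be as in Proposition A, with $H\lesssim1$ and $\omega(x,0)\le1$. Let $\lambda\ge\ell^3/T$. With probability at least $1-1/T$, every $f$ with $\|f\|_K\le T$ satisfies
$$\int\omega(x,f(x))\,d\rho_X\lesssim P_T\,\omega(x,f(x))+\lambda\|f\|_K^2+\lambda .$$

*Proof:* Nonnegativity and smoothness give $(\partial_u\omega)^2\le2H\omega$, so $\omega(x,u)\lesssim1+u^2$. On the ball of radius $R\ge1$ we may therefore take $b\lesssim R^2$ and $r=\kappa R/\sqrt T$. Apply Proposition A with $\varepsilon=T^{-2}$ to each power of two $R\in[1,2T]$, and use the smallest of these balls that contains $f$. ∎

Let $\Sigma=\frac1T\sum_tK_{x_t}\otimes K_{x_t}$ and $\widehat{\mathcal N}(\lambda)=\operatorname{tr}\big(\Sigma(\Sigma+\lambda)^{-1}\big)$. This trace is increasing and concave in $\Sigma$. By Jensen's inequality,
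$$\mathbb E\,\widehat{\mathcal N}(\lambda)\le\mathcal N(\lambda).\tag{6}$$
Note also that $\lambda\widehat{\mathcal N}(\lambda)$ is nondecreasing in $\lambda$.

## IV. REMOVING THE LABEL NOISE

In this section we prove Theorems 4 and 5. We subtract from the output a linear function of the label noise, which is small at each point. What remains solves a problem that is almost free of noise.

Up to an additive constant, both losses have the form $\phi(yu)=A(u)-\tilde yu$. Put $m(x)=\mathbb E(\tilde y|x)$, and define a weight $a(x)$ as follows.

- For the least square loss, $A(u)=u^2/2$, $\tilde y=y$ and $a=1$.
- For the logistic loss, $A(u)=\log(1+e^u)$, $\tilde y=(1+y)/2$ and $a=m(1-m)$.

In both cases the noise $\xi=\tilde y-m(x)$ satisfies $|\xi|\le2$ and $\mathbb E(\xi^2|x)\le a(x)\le1$. Let
$$\Omega(m,u)=A(u)-mu-\inf_{v}\{A(v)-mv\}.$$
This equals $(u-m)^2/2$ in the first case. In the second it is the Kullback–Leibler divergence between the Bernoulli laws with means $m$ and $\sigma(u)=1/(1+e^{-u})$. It is convex in $u$ with a 1-Lipschitz derivative, and
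$$\mathcal E(f)-\mathcal E^*=\int\Omega(m,f)\,d\rho_X .$$

**Lemma 2:** For $|\delta|\le1/2$, each of the numbers $\Omega(m,u)$ and $\Omega(m+a\delta,u+\delta)$ is at most $C$ times the other, plus $C\chi a\delta^4$.

*Proof:* For the least square loss the two numbers are equal. For the logistic loss we may assume $0<m<1$ by continuity. Write $m=\sigma(v)$ and
$$B(u,v)=\Omega(\sigma(v),u)=\int_v^u(u-s)\,\sigma'(s)\,ds .$$
We use the property $\sigma'(s+t)\le e^{|t|}\sigma'(s)$, familiar from [2]. It gives $B(u+t,v+t)\asymp B(u,v)$ for $|t|\le1$. It also gives
$$B(u+r,v)\lesssim B(u,v)+ar^2\qquad(|r|\le1/4).\tag{7}$$
To see (7), suppose first that $|u-v|\le1$. Then $\sigma'\asymp a$ on the ranges of integration, so $B(u,v)\asymp a(u-v)^2$ and $B(u+r,v)\asymp a(u+r-v)^2$. If $u-v>1$, then
$$B(u+r,v)-B(u,v)\le\int_v^{u+1/4}\sigma'\lesssim\int_v^{u-1/2}\sigma'\le2B(u,v).$$
The case $u-v<-1$ is symmetric.

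Now $m+a\delta=\sigma(v+\delta')$ with $\delta'=\log(1+(1-m)\delta)-\log(1-m\delta)$. The difference $r=\delta-\delta'$ satisfies $|r|\le\delta^2$. Hence
$$\Omega(m+a\delta,u+\delta)=B(u+\delta,v+\delta')\asymp B(u+r,v).$$
Apply (7) to the pairs $(u,r)$ and $(u+r,-r)$. ∎

The next lemma takes the place of the comparison theorem.

**Lemma 3:** Assume (2). For measurable functions $g,\delta$ and $s>0$,
$$\Delta(g+\delta)\le\rho_X(|\delta|>s)+\Gamma(2s)+\Big(8c_\tau\int\min\{\Omega(m,g),1\}\,d\rho_X\Big)^{\frac1{2-\tau}}.$$

*Proof:* Wherever $\operatorname{sgn}(g+\delta)\ne f_c$, we have $|f_\rho|\le|\delta|+\sqrt{2\Omega(m,g)}$. For the least square loss this follows from $|f_\rho|\le|g+\delta-m|$. For the logistic loss it follows from $|f_\rho|\le2|\sigma(g+\delta)-m|$ and Pinsker's inequality.

Such a point therefore has $|\delta|>s$, or has $|f_\rho|\le2s$, or belongs to $S=\{f_\rho^2\le8\min(\Omega(m,g),1)\}$. Let $I=\int_S|f_\rho|\,d\rho_X$. The Schwarz inequality and (2) give
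$$I^2\le\rho_X(S)\int_Sf_\rho^2\,d\rho_X\le8c_\tau I^\tau\int\min\{\Omega(m,g),1\}\,d\rho_X .$$
Solving for $I$ proves the lemma. ∎

*Proof of Theorem 4:* Write $a_t=a(x_t)$ and $\xi_t=\tilde y_t-m(x_t)$. Define
$$\Sigma_a=\frac1T\sum_ta_tK_{x_t}\otimes K_{x_t},\qquad \delta=(\Sigma_a+\lambda)^{-1}\frac1T\sum_t\xi_tK_{x_t}.$$
Condition on the inputs. For any point $x$, which may be one of the $x_t$, we have $\delta(x)=\sum_tc_t\xi_t$ with $c_t=\langle(\Sigma_a+\lambda)^{-1}K_x,K_{x_t}\rangle_K/T$. These coefficients satisfy
$$|c_t|\le\frac{\kappa^2}{\lambda T},\qquad\sum_ta_tc_t^2=\frac1T\big\langle\Sigma_a(\Sigma_a+\lambda)^{-2}K_x,K_x\big\rangle_K\le\frac{\kappa^2}{\lambda T}.\tag{8}$$
Bernstein's inequality yields
$$\operatorname{Prob}\{|\delta(x)|>s\}\le T^{-2},\qquad s=C\sqrt{\ell/(\lambda T)}\le1/2.\tag{9}$$
The conditional covariance of $\frac1T\sum_t\xi_tK_{x_t}$ is at most $\Sigma_a/T$. Since $\Sigma_a\le\Sigma$, (6) gives
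$$\mathbb E\,P_T(a\delta^2)\le\frac1T\,\mathbb E\operatorname{tr}\big(\Sigma_a^2(\Sigma_a+\lambda)^{-2}\big)\le\frac{\mathcal N(\lambda)}T.\tag{10}$$

By (9), with probability at least $1-1/T$ we have $|\delta(x_t)|\le s$ for all $t$. On this event substitute $f=g+\delta$ in (1). The definition of $\delta$ says that
$$\lambda\langle\delta,g\rangle_K=P_T\big((\xi-a\delta)g\big).$$
So the terms containing $\xi g$ cancel. Up to a quantity independent of $g$, the objective becomes
$$P_T\,\Omega(m+a\delta,\,g+\delta)+\frac\lambda2\|g\|_K^2 .$$
Its minimizer is $g=f_{\mathbf z,\lambda}-\delta$. Compare this minimizer with $f_\lambda$, and use Lemma 2 on both sides:
$$P_T\,\Omega(m,g)+\lambda\|g\|_K^2\lesssim Q:=P_T\,\Omega(m,f_\lambda)+\lambda\|f_\lambda\|_K^2+\chi s^2P_T(a\delta^2).$$
By (10), $\mathbb EQ\lesssim\mathcal D_\phi(\lambda)+\chi\ell\,\mathcal N(\lambda)/(\lambda T^2)$.

We have $\|g\|_K\le\sqrt{2/\lambda}+2\kappa/\lambda\le T$. Thus Lemma 1 gives $\int\Omega(m,g)\,d\rho_X\lesssim Q+\lambda$, outside events of total probability $2/T$. Apply Lemma 3 and take expectations. Its first term contributes at most $T^{-2}$ by (9), and its last term is handled by Jensen's inequality. The exceptional events contribute at most $2/T\le\lambda$. ∎

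*Proof of Theorem 5:* Define $\delta_1=0$ and
$$\delta_{t+1}=\delta_t-\eta\big(a_t\delta_t(x_t)-\xi_t\big)K_{x_t}.$$
Fix $t$ and $x$. Put $v_t=K_x$ and, for $j<t$, put $v_j=v_{j+1}-\eta a_jv_{j+1}(x_j)K_{x_j}$. Then $\delta_t(x)=\sum_{j<t}c_j\xi_j$, where $c_j=\eta v_{j+1}(x_j)$ does not depend on the labels. Since $\eta\kappa^2\le1/2$,
$$\|v_j\|_K^2\le\|v_{j+1}\|_K^2-\eta a_jv_{j+1}(x_j)^2 .$$
Hence $|c_j|\le\eta\kappa^2$ and $\sum_ja_jc_j^2\le\eta\kappa^2$. These are the bounds (8), so (9) holds for every $\delta_t$.

Work on the event that $|\delta_t(x_t)|\le s$ for all $t$. The sequence $g_t=f_t-\delta_t$ satisfies $g_{t+1}=g_t-\eta W_t'(g_t(x_t))K_{x_t}$, where
$$W_t(u)=\Omega\big(m(x_t)+a_t\delta_t(x_t),\,u+\delta_t(x_t)\big).$$
Convexity and the inequality $(W_t')^2\le2W_t$ give
$$\|g_{t+1}-f_\lambda\|_K^2\le\|g_t-f_\lambda\|_K^2-\eta W_t(g_t(x_t))+2\eta W_t(f_\lambda(x_t)).$$
Sum over $t$, apply Lemma 2, and take expectations. Since $x_t$ is independent of $g_t$,
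$$\frac1T\sum_t\mathbb E\int\min\{\Omega(m,g_t),1\}\,d\rho_X\lesssim\mathcal D_\phi(\lambda)+\chi s^4+\frac1T .$$
The term $1/T$ accounts for the exceptional event. Lemma 3 and Jensen's inequality complete the proof. ∎

## V. ERROR BOUND FOR THE HINGE LOSS

In this section $|f_\rho|\ge1/2$ and $\ell^3/T\le\lambda\le1$. Define
$$G_f(x)=\min\{2,(1-f_c(x)f(x))_+\},\qquad\zeta=|f_\rho(x)|-yf_c(x).$$
Given $x$, the variable $\zeta$ is centered and lies in an interval of length 2. We estimate its correlation with $G_f$ by cutting $G_f$ into layers. Thick layers are controlled by the norm of $f$, and thin layers by the effective dimension.

**Lemma 4:** With probability at least $1-1/T$, every $f$ with $\|f\|_K\le T$ satisfies
$$P_T(\zeta G_f)\le\frac14P_TG_f+\frac\lambda4\|f\|_K^2+C\lambda+\frac{C\ell^4\,\widehat{\mathcal N}(1/T)}{\lambda T^2}.$$

*Proof:* Condition on the inputs. Let $s$ run over the powers of two in $(1/(2T),1]$, and put $G_f^s=\min\{(G_f-s)_+,s\}$. Then
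$$0\le G_f-\sum_sG_f^s\le1/T .$$
Fix a power of two $R\in[1,2T]$, and let $\alpha=1/64$. For each $s$ we construct a finite set $\mathcal C_s\subset\mathbb R^T$, depending only on the inputs, with the following property. Every $f$ with $\|f\|_K\le R$ has an approximant $f'\in\mathcal C_s$ for which
$$P_T\mathbf 1\{|f-f'|>\alpha s\}\le\frac{\lambda R^2}{\ell^2s}.\tag{11}$$
Let $s_*=\ell^2/(\lambda T)$.

For $s\ge s_*$, take the net of Proposition B with $\varepsilon=\alpha s$. The left side of (11) is then zero, and $\log|\mathcal C_s|\lesssim R^2\ell/s^2$. Therefore
$$\frac1T\sum_{s\ge s_*}s\log|\mathcal C_s|\lesssim\frac{R^2\ell}{s_*T}=\frac{\lambda R^2}\ell.\tag{12}$$

For $s<s_*$, put $\mu=\alpha^2\lambda s/(4\ell^2)$, so that $\mu\le1/T$. At most $2\widehat{\mathcal N}(\mu)$ eigenvalues of $\Sigma$ exceed $\mu$. Project $f$ onto the corresponding eigenvectors. Then round the projection to a net of mesh $R\sqrt\mu/\kappa$ in the ball of radius $R$ of that subspace. Each step changes $f$ by at most $R\sqrt\mu$ in $L^2(P_T)$, so Chebyshev's inequality gives (11). The volume bound gives $\log|\mathcal C_s|\lesssim\ell\,\widehat{\mathcal N}(\mu)$. Since $\mu\widehat{\mathcal N}(\mu)\le\widehat{\mathcal N}(1/T)/T$ and there are $O(\ell)$ layers,
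$$\frac1T\sum_{s<s_*}s\log|\mathcal C_s|\lesssim\frac{\ell^4\,\widehat{\mathcal N}(1/T)}{\lambda T^2}.\tag{13}$$

For fixed numbers $b_t$, Hoeffding's lemma gives $\mathbb E\exp\sum_t(b_t\zeta_t-b_t^2/2)\le1$. Take $b_t=G^s_{f'}(x_t)/(8s)$ and use $G^s_{f'}\le s$. With probability at least $1-T^{-3}$, all $f'\in\mathcal C_s$ then satisfy
$$P_T(\zeta G_{f'}^s)\le\frac1{16}P_TG_{f'}^s+\frac{8s}T\big(\log|\mathcal C_s|+3\ell\big).$$
A union bound covers all pairs $(s,R)$.

Replacing $f'$ by $f$ on both sides costs at most $3P_T|G_f^s-G_{f'}^s|$. Both layers vanish where $G_f\le s/2$ and $|f-f'|\le\alpha s$. Hence
$$|G_f^s-G_{f'}^s|\le\alpha s\,\mathbf 1\{G_f>s/2\}+s\,\mathbf 1\{|f-f'|>\alpha s\}.$$
Sum over $s$, using $\sum_ss\,\mathbf 1\{G_f>s/2\}\le4G_f$ and (11)–(13). We obtain
$$P_T(\zeta G_f)\le\Big(\frac1{16}+12\alpha\Big)P_TG_f+\frac{C\lambda R^2}\ell+\frac{C\ell}T+\frac{C\ell^4\,\widehat{\mathcal N}(1/T)}{\lambda T^2}.$$
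The first coefficient equals $1/4$. Choosing $R\le2\max\{\|f\|_K,1\}$ proves the lemma. ∎

*Proof of Theorem 3:* Clipping $f$ to $[-1,1]$ produces $f_c(1-G_f)$ and does not increase the hinge loss. Thus
$$\phi(yf)-\phi(yf_c)\ge yf_cG_f\ge\tfrac12G_f-\zeta G_f .$$
Let
$$Q=P_T\big(\phi(yf_\lambda)-\phi(yf_c)\big)+\frac\lambda2\|f_\lambda\|_K^2 .$$
Then $Q\ge-2$. Also $\mathbb EQ=\mathcal D_\phi(\lambda)$, because $f_c$ minimizes the hinge risk. For $f=f_{\mathbf z,\lambda}$, comparison with $f_\lambda$ in (1) and Lemma 4 give
$$P_TG_f+\lambda\|f\|_K^2\le4Q+C\lambda+\frac{C\ell^4\,\widehat{\mathcal N}(1/T)}{\lambda T^2}.\tag{14}$$

Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1/2,\infty)$. Then
$$\mathbf 1\{\operatorname{sgn}f\ne f_c\}\le\vartheta(f_cf)\le2G_f .$$
Apply Lemma 1 with $\omega(x,u)=\vartheta(f_c(x)u)$. Outside events of total probability $2/T$, it bounds $\Delta(f)$ by a constant multiple of the right side of (14), plus $C\lambda$. Take expectations and use (6). Since $\Delta\le1$ and $Q\ge-2$, the exceptional events add only $O(1/T)$. ∎

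## VI. LOWER BOUNDS

We now prove Theorem 2. Define $\lambda_0$ by
$$\lambda_0^{1+\beta}=T^{p-2}\ell^{-1}\ \text{ (hinge)},\qquad\lambda_0^{1+\beta+p}=T^{-2}\ell^{-6}\ \text{ (logistic)}.\tag{15}$$
In both cases $\lambda_0^\beta\ge T^{-\theta}\ell^{-3}$. Since $\beta+p>1$, the number $n=\lambda_0T$ is at least a positive power of $T$. It suffices to show that, with probability tending to one, $\Delta(f_{\mathbf z,\lambda})\ge\lambda_0^\beta/16$ for all $\lambda>0$.

### A. The construction

Features $\psi_j$ on a finite set define the kernel $\sum_j\psi_j(x)\psi_j(x')$. For this kernel, (1) is the minimization over $f=\sum_jw_j\psi_j$ with penalty $\frac\lambda2\sum_jw_j^2$. We use three shared coefficients $b_0,b,u$, and a private coefficient $w_x$ for each point outside the first three rows of Table II. The table specifies the features by giving the value of $f$ at each point.

Put
$$d_1=\lfloor T^p/1000\rfloor,\qquad d=\lfloor\lambda_0^{-p}\ell^{-3}\rfloor,\qquad J=\lceil\log_2(4T)\rceil .$$
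Let $\nu=1/(160n)$ for the hinge loss and $\nu=1/(n\ell^2)$ for the logistic loss.

TABLE II. THE HARD DISTRIBUTIONS

| group | number of points | probability of each | value of $f$ | $f_\rho$ |
|---|---|---|---|---|
| first anchor | 1 | half the remainder | $b_0$ | $1/2$ |
| second anchor | 1 | half the remainder | $b$ | $1/2$ |
| rare point $x_*$ | 1 | $\lambda_0^\beta$ | $b-2u$ | $1/2$ |
| $U$ | $\lceil\lambda_0^{\beta-1}\rceil$ | $\lambda_0/8$ | $b_0+w_x$ | $-1/2$ |
| $V$ | $d_1$ | $1/T$ | $b_0+w_x$ | $1/2$ |
| $W$ (hinge only) | $d_1$ | $1/T$ | $b-\nu u+w_x/2$ | $1/2$ |
| $W_j$, $0\le j\le J$ (logistic only) | $d$ for each $j$ | $\lambda_0$ | $b+\nu u+2^{-j/2}w_x$ | $1/2$ |

Large values of $\lambda$ will underfit $U$, and very small values will overfit $V$. For the values in between, the noise in $W$ or in the $W_j$ will push $u$ above 1, so that $x_*$ is misclassified.

**Lemma 5:** Both examples belong to $\mathcal P$.

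*Proof:* Clearly $\kappa^2\le5$. The conditions on $\mathcal N$ and $\mathcal D_\phi$ are automatic for $\lambda>1$, so let $\lambda\le1$.

The private features give a diagonal integral operator with eigenvalues $\mu_x\le\rho_X(x)$. The shared features add an operator of rank at most three. By eigenvalue interlacing,
$$\mathcal N(\lambda)\le3+\lambda^{-p}\sum_x\mu_x^p .$$
The sum is at most $2\lambda_0^{\beta+p-1}+2d_1T^{-p}+(J+1)d\lambda_0^p\le4$.

Let $v$ be the optimal prediction for $\phi$ where $f_\rho=1/2$. It equals $1$, $\log3$ or $1/2$ for the three losses. Taking $b_0=b=v$ and all other coefficients zero gives excess risk $O(\lambda_0^\beta)$. Taking in addition $w_x=-2v$ on $U$ gives excess risk zero. Therefore
$$\mathcal D_\phi(\lambda)\le C\big(\lambda+\min\{\lambda_0^\beta,\lambda\lambda_0^{\beta-1}\}\big)\le2C\lambda^\beta,$$
with $C$ absolute. ∎

The *frequency* of a point is its number of occurrences divided by $T$. A point is a *lone negative* if it occurs exactly once, with label $-1$. The following events have probability tending to one, and we assume them from now on.

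1. Each point of probability at least $\lambda_0/8$ has frequency within a factor 2 of its probability.
2. Each anchor has frequency at least $0.45$, and its proportion of positive labels is within $\ell/\sqrt T$ of $3/4$. The other points have total frequency at most $0.01$.
3. Each of $V$ and $W$ contains at least $d_1/20$ lone negatives.

The first two follow from Chernoff bounds. For the third, a given point is a lone negative with probability tending to $1/(4e)>1/20$. For two given points the joint probability tends to $1/(4e)^2$. Chebyshev's inequality then applies, since $d_1\to\infty$.

At the minimizer $f$ of (1), put $r(x)=\frac1T\sum_{t:x_t=x}y_t\phi'(y_tf(x))$. With a suitable choice of subgradients, the optimality conditions read
$$\lambda w_j+\sum_xr(x)\psi_j(x)=0\quad\text{for every coefficient }w_j.\tag{16}$$
Since $|\phi'|\le1$, the number $|r(x)|$ is at most the frequency of $x$.

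**Lemma 6:** Both $b_0$ and $b$ lie in $[\min\{1/2,1/(25\lambda)\},2)$. For the hinge loss with $\lambda\le1/25$, both equal 1.

*Proof:* The two coefficients are treated alike. In equation (16) for $b$, the points other than the anchor contribute at most $0.01$ in absolute value. The anchor contributes at least $0.05$ if $b\ge2$, and at most $-0.05$ if $b\le1/2$. The first case is impossible, and the second forces $\lambda b\ge0.04$. For the hinge loss the same two estimates hold for $b>1$ and $b<1$ respectively, which gives the last claim. ∎

**Lemma 7:** If $\lambda\ge\lambda_0$ or $\lambda\le1/(4T)$, then $\Delta(f_{\mathbf z,\lambda})\ge\lambda_0^\beta/16$.

*Proof:* Let $\lambda\ge\lambda_0$. For $x\in U$, (16) and Lemma 6 give $|w_x|\le\lambda_0/(4\lambda)<b_0$. So $f>0$ on all of $U$, which costs at least $\lambda_0^\beta/16$.

Let $\lambda\le1/(4T)$, and let $x\in V$ be a lone negative. If $f(x)\ge0$, then $r(x)\ge1/(2T)$, so $w_x\le-2$. This contradicts $b_0<2$. Hence every lone negative in $V$ is misclassified, and $\Delta\ge d_1/(40T)$. By (4), this exceeds $\lambda_0^\beta$. ∎

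It remains to treat $1/(4T)\le\lambda\le\lambda_0$. We shall prove that $u>1$ in this range. Lemma 6 then gives $f(x_*)=b-2u<0$, so that $\Delta\ge\lambda_0^\beta/2$.

### B. The hinge loss

Here $b=1$. Suppose that $u\le1$. For $x\in W$ put $t_x=w_x/2$. Then $f(x)\ge1-\nu+t_x$, and (16) gives $r(x)=-4\lambda t_x$.

If $t_x>\nu$, then $f(x)>1$. This implies $r(x)\ge0$ and hence $t_x\le0$, a contradiction. So $t_x\le\nu$, and
$$r(x)\ge-4\lambda_0\nu=-\frac1{40T}\qquad\text{for all }x\in W.$$
At a lone negative we have $r(x)\le1/T$, so $t_x\ge-1/(4\lambda T)\ge-1$. Then $f(x)>-1$, and therefore $r(x)=1/T$. It follows that
$$\sum_{x\in W}r(x)\ge\frac{d_1}{20T}-\frac{d_1}{40T}=\frac{d_1}{40T}.$$
Equation (16) for $u$ now gives
$$0=\lambda u-2r(x_*)-\nu\sum_{x\in W}r(x)\le5\lambda_0^\beta-\frac{\nu d_1}{40T}.$$
By (15), $\nu d_1/T\asymp T^{p-2}/\lambda_0=\ell\lambda_0^\beta$. The right side is thus negative for large $T$. This contradiction shows that $u>1$.

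### C. The logistic loss

Here the push comes from the second-order bias of logistic estimates, a classical effect in parametric models [7] that persists in high dimension [18].

Let $v=\log3$, so that $\sigma(v)=3/4$. A point $x\in W_j$ occurs $n_x\in[n/2,2n]$ times. Write $3/4+e_x$ for its proportion of positive labels, and put $\gamma_x=\lambda2^jT/n_x$.

Fix the value $h$ of $b+\nu u$, and minimize over $w_x$. The shift $t=2^{-j/2}w_x$ then solves
$$R_x+\gamma_xt=0,\qquad R_x=\sigma(h+t)-\tfrac34-e_x,\tag{17}$$
and $r(x)=n_xR_x/T$. Let $S_\lambda(h)$ be the sum of these $r(x)$ over all the groups $W_j$. Implicit differentiation of (17) gives
$$0\le\frac{\partial R_x}{\partial h}\le1,\qquad\Big|\frac{\partial R_x}{\partial e_x}\Big|\le1,\qquad\Big|\frac{\partial R_x}{\partial\log\lambda}\Big|\le1,\qquad\frac{\partial^2R_x}{\partial e_x^2}=\frac{\gamma_x\sigma''}{(\sigma'+\gamma_x)^3},\tag{18}$$
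where $\sigma'$ and $\sigma''$ are evaluated at $h+t$.

**Lemma 8:** With probability tending to one, for all $\lambda\in[1/(4T),\lambda_0]$,
$$-C\ell d/T\le S_\lambda(v)\le-cd/T .$$

*Proof:* Condition on the inputs and take $h=v$. Then $R_x=0$ when $e_x=0$. The numbers $\sigma(v+t)-3/4$ and $\gamma_xt$ have the same sign and add up to $e_x$. So if $|e_x|\le1/20$, then $\sigma(v+t)\in[0.7,0.8]$, where $\sigma'\asymp1$ and $-\sigma''\asymp1$. In this range the second derivative in (18) lies in $[-C,0]$ for every $\gamma_x$. It is at most $-c$ if $\gamma_x\in[1/4,2]$.

We have $\mathbb Ee_x=0$, $\mathbb Ee_x^2=3/(16n_x)$ and $\operatorname{Prob}\{|e_x|>1/20\}\le2e^{-cn}$. Taylor's formula therefore gives
$$-C/n\le\mathbb ER_x\le Ce^{-cn}$$
for all $x$, and $\mathbb ER_x\le-c/n$ if $\gamma_x\in[1/4,2]$. There is some $j\le J$ with $2^j\lambda/\lambda_0\in(1/2,1]$, and all $d$ points of this $W_j$ have $\gamma_x\in[1/4,2]$. Hence $\mathbb ES_\lambda(v)$ satisfies the asserted bounds.

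By (18), changing one label changes $S_\lambda(v)$ by at most $1/T$. The sum depends on $O(\ell dn)$ labels. By the bounded differences inequality, a deviation of any fixed multiple of $d/T$ has probability at most $2\exp(-cd/(\ell n))$. Since $1+p>\beta$, (15) shows that $d/(\ell n)$ is at least a positive power of $T$. We may therefore take a union bound over a grid of mesh $T^{-2}$ in $\log\lambda$. The third bound in (18) extends the conclusion from the grid to the whole interval. ∎

Let $\Psi(u)$ be the minimum of the objective in (1) over all coefficients except $u$. This function is convex and differentiable, so it suffices to prove $\Psi'(1)<0$.

For $u=1$, the optimal $b$ is the zero of
$$F(b)=\lambda b+r(\text{second anchor})+r(x_*)+S_\lambda(b+\nu).$$
All four terms are nondecreasing in $b$, and the anchor term has derivative at least $c$ on $[1/2,2]$. By (18), $S_\lambda$ is Lipschitz with constant $O(\ell dn/T)$, which is at most 1. Lemma 8 thus gives
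$$|F(v)|\lesssim\lambda_0+\frac\ell{\sqrt T}+\lambda_0^\beta+\frac{\ell d}T+\nu\lesssim\nu .$$
The last step uses the following consequences of (15) and the choice of $d$:
$$n\le T^{1/3},\qquad\lambda_0\le\lambda_0^\beta=\frac{\lambda_0^{1-p}}{n^2\ell^6},\qquad\frac dT\asymp\frac{\lambda_0^{1-p}}{n\ell^3}.$$
It follows that $|b-v|\lesssim\nu$. Consequently
$$S_\lambda(b+\nu)\le-\frac{cd}T+\frac{C\ell dn\nu}T=-\Big(c-\frac C\ell\Big)\frac dT\le-\frac{cd}{2T}.$$
Finally, $\nu d/T\asymp\ell\lambda_0^\beta$, so for large $T$
$$\Psi'(1)=\lambda-2r(x_*)+\nu S_\lambda(b+\nu)\le5\lambda_0^\beta-\frac{c\nu d}{2T}<0 .$$
Hence $u>1$. This completes the proof of Theorem 2. ∎

## VII. LEARNING RATES

*Proof of Theorem 1:* For the upper bounds, apply Theorems 3 and 4 with $\tau=1$ and
$$\lambda=T^{-\frac{2-p}{1+\beta}},\qquad\lambda=T^{-\frac2{1+\beta+p}},\qquad\lambda=\ell^3/T$$
for the hinge, logistic and least square losses respectively. The first two choices exceed $\ell^3/T$ because $\beta+p>1$. The lower bounds for the first two losses follow from Theorem 2.

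It remains to prove the bound for an arbitrary algorithm, which also covers the least square loss. Take $\lceil T^{1-\beta}\rceil$ points of probability $1/(2T)$, at which $f_\rho=\pm1/2$ with independent fair signs. Put the remaining probability on one point with $f_\rho=1/2$. Let $K(x,x')=\mathbf 1\{x=x'\}$. The computation in Lemma 5, with $1/T$ in place of $\lambda_0$, shows that every choice of signs gives a member of $\mathcal P$.

Each light point is absent from the sample with probability at least $1/2$. In that case it is misclassified with probability $1/2$, at a cost of $1/(4T)$. The expected excess error, averaged over the signs, is therefore at least $T^{-\beta}/16$. ∎

*Proof of Corollary 1:* Let $(X_i,K_i,\rho_i)$ be the example of Section VI for a sample size $T_i$, alternating between the two losses. On the disjoint union, give $X_i$ probability $\pi_i=k^{-i}$ and kernel $K_i/i$, where $k$ is a large integer. Let the kernel vanish between different components. Put the remaining probability on one more point, with kernel value 1 and $f_\rho=1/2$. Extended by zero, this is a Mercer kernel on the one-point compactification.

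Effective dimensions and regularization errors add over components. Component $i$ contributes at most $M(\pi_i/i)^p\lambda^{-p}$ to the former and $M\pi_i^{1-\beta}i^\beta\lambda^\beta$ to the latter. Since $\beta<1$, both series of coefficients sum to at most $M/2$ when $k$ is large. The extra point contributes at most $\lambda^{-p}$ and $\lambda^\beta$. So the union belongs to $\mathcal P$.

Choose $T_i$ with $\log T_i\ge k^i$, and take the sample size $T=k^iT_i$. The scheme (1) separates over components, and the rescaling on $X_i$ only changes the value of $\lambda$. The counts in $X_i$ are binomial with the same means as in Section VI. With frequencies normalized by $T_i$, the three events listed there still have probability tending to one, and the rest of the proof is unchanged. Thus, with probability tending to one,
$$\inf_\lambda\Delta(f_{\mathbf z,\lambda})\ge\frac{\pi_iT_i^{-\theta}}{16\log^3T_i}\ge\frac{T^{-\theta}}{16\,\ell^4}.\qquad∎$$

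*Proof of Corollary 2:* Condition (2) gives $\Gamma(s)\le c_\tau s\,\Gamma(s)^\tau$, so $\Gamma(s)\le(c_\tau s)^{1/(1-\tau)}$. Take $\lambda=T^{-\gamma}$ and $\eta=1/(\lambda T)$, and use $\mathcal N(\lambda)\le\kappa^2/\lambda$. Up to logarithmic factors, the bounds of Theorems 4 and 5 become
$$\big(T^{-\gamma\beta}+\chi T^{-2(1-\gamma)}\big)^{\frac1{2-\tau}}+T^{-\frac{1-\gamma}{2(1-\tau)}} .$$
Choose $\gamma=(2-\tau)/(2-\tau+2\beta(1-\tau))$. The term with $\chi$ is then dominated if $\gamma\le2/(2+\beta)$, which is equivalent to $\tau\le2/3$. For the logistic loss with $\tau>2/3$, choose $\gamma=2/(2+\beta)$ instead. ∎

## VIII. CONCLUSION AND QUESTIONS

We have found the worst-case exponents of the SVM, kernel logistic regression and regularized least squares on a common class with bounded noise and $\beta+p>1$. The three exponents are distinct. Least squares is minimax optimal up to logarithms, and no choice of the regularization parameter makes the other two optimal. The differences come from the bias that a nonquadratic loss creates when it fits label noise. Standard bounds on the excess convex risk do not separate this bias from harmless fluctuations.

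Several questions remain open.

1. Our lower bounds use kernels designed for the purpose. Does the separation occur for a fixed Gaussian or Sobolev kernel with a suitable marginal distribution?
2. For $\tau<1$ we have proved only upper bounds, and only for the two smooth losses. What are the exact exponents in that case, and in the case $\beta+p<1$?
3. Theorem 2 concerns the scheme (1). Does it extend to the online algorithm with arbitrary step sizes? Can a bias correction in the spirit of [7] make logistic regression optimal?
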